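\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Pay}{Pay}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\sign}{sign}

\title{The sharp deviation trade-off in Adversarial Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A distribution on $T$ bits is $\delta$-unpredictable if, whatever the history, no prediction made in advance for $\ell$ bits has expected payoff above $\delta\sqrt{\ell}$. Panigrahy and Popat showed that the largest deviation (absolute sum of bits) of such a distribution is $\sqrt T(1+\Theta(\delta\log T))$. We close the gap between their upper and lower bounds. The largest root-mean-square deviation is $\sqrt T\,(1+(\kappa+o(1))\,\delta\ln T)$, uniformly in $0<\delta\le1$, where $\kappa$ is a constant defined by a linear optimization problem and $0.318<\kappa<0.440$.

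We also determine every possible scaling limit of $\delta$-unpredictable sequences: the limits are exactly the continuous martingales whose volatility stays in a specified interval. This gives sharp asymptotics for the mean deviation, for all higher moments and, when $\delta\ge1/(\kappa\ln T)$, for the deviation attainable with any prescribed probability.
\end{abstract}

\section{Introduction}

An adversary writes down bits $X_1,\dots,X_T\in\{-1,1\}$ one after another. At some moment an algorithm that has read the bits so far commits to a prediction for a block of the bits to come. It wins one unit for each bit of the block that it gets right and loses one for each of the others. Call $S_t=X_1+\dots+X_t$ the \emph{height} and $|S_T|$ the \emph{deviation}. Fair coin tosses leave the algorithm no advantage and have deviation of order $\sqrt T$. Panigrahy and Popat \cite{PP} asked how much more deviation the adversary can obtain by conceding a small advantage, measured as follows.

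\begin{definition}[\cite{PP}]\label{def:unpredictable}
A distribution on $\{-1,1\}^T$ is \emph{$\delta$-unpredictable} if, for all $0\le s<t\le T$, every history $X_1,\dots,X_s$ of positive probability and every prediction $p_{s+1},\dots,p_t\in\{-1,1\}$,
\[
\E\Big[\sum_{s<u\le t}p_uX_u\ \Big|\ X_1,\dots,X_s\Big]\le\delta\sqrt{t-s}.
\]
\end{definition}

One may allow the prediction to be any string, or require it to be one sign for the whole block. All our statements and proofs hold for both readings. We fix either one throughout; the constant $\kappa$ below may depend on the choice.

The main theorem of \cite{PP} has two halves. A recursive construction, which is $O(\delta)$-unpredictable, reaches deviation $\sqrt T(1+\Omega(\delta\log T))$ with some constant probability. Conversely, the deviation of a $\delta$-unpredictable distribution is $\sqrt T(1+O(\delta\log T))$. For $T$ a power of two, the proof of the second half bounds the root-mean-square deviation by $\sqrt T(1+c\,\delta\ln T)$ with $c=1/(2\ln2)\approx0.721$. The two halves are separated by unspecified constants in the unpredictability, in the deviation and in the probability.

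We prove upper and lower bounds with the same leading constant, for distributions that are exactly $\delta$-unpredictable. We then describe everything that such an adversary can do on the scale of the whole sequence.

\subsection{Main results}

Let $R(T,\delta)$ be the maximum of $\sqrt{\E S_T^2}$ over all $\delta$-unpredictable distributions on $T$ bits.

\begin{theorem}[Theorems \ref{thm:deviation}, \ref{thm:unpredictable}, \ref{thm:upper} and Proposition \ref{prop:kappa}]\label{thm:main}
There are constants $\kappa$ and $C$ such that, for all $T\ge3$ and $0<\delta\le1$,
\[
1+\delta\,(\kappa\ln T-C\ln\ln T)\ \le\ \frac{R(T,\delta)}{\sqrt T}\ \le\ 1+\delta\,(\kappa\ln T+C\ln^{5/6}T).
\]
The constant $\kappa$ is given by \eqref{eq:kappa} and satisfies
\[
0.318\ldots=\frac1\pi\ \le\ \kappa\ \le\ \frac{\sqrt6}{\pi^{3/2}}=0.439\ldots
\]
\end{theorem}

The reason that a single constant appears is as follows. The height is the sum of a martingale and of $\delta$ times an accumulated drift, and unpredictability constrains only the drift. We define $\kappa$ through the largest covariance that such a drift can have with a \emph{Gaussian} random walk. For the lower bound we couple fair bits to a Gaussian walk and bias them with a nearly optimal drift. For the upper bound we must control the covariance of a drift with an \emph{arbitrary} martingale. We show that at most time scales the volatility of that martingale can be predicted from its recent past, and that at those scales it can be replaced by a Gaussian walk.

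Our second result describes the whole path. Put
\[
\Sigma_T=\sqrt T\,(1+\kappa\delta\ln T),
\]
and let $Z^T\in C[0,1]$ be the piecewise linear path with $Z^T_{t/T}=S_t/\Sigma_T$. For $\rho\in[0,1]$ let $\mathcal M_\rho$ be the set of laws of continuous martingales $Z$ on $[0,1]$ with $Z_0=0$ whose quadratic variation almost surely satisfies
\[
\rho^2(t-s)\le\langle Z\rangle_t-\langle Z\rangle_s\le t-s\qquad(0\le s<t\le1).
\]

\begin{theorem}[Appendix \ref{sec:limits}]\label{thm:limits}
Let $\delta=\delta_T\in(0,1]$ satisfy $\kappa\delta\ln T\to\lambda\in[0,\infty]$. Put $\rho=(1-\lambda)/(1+\lambda)$ if $\lambda<1$, and $\rho=0$ otherwise. For every sequence of $\delta_T$-unpredictable distributions, the laws of $Z^T$ are tight and all their limit points lie in $\mathcal M_\rho$. Conversely, every law in $\mathcal M_\rho$ is the limit for some such sequence.
\end{theorem}

\begin{corollary}[Appendix \ref{sec:limits}]\label{cor:measures}
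Let $\delta=\delta_T\in(0,1]$ be arbitrary, let $B$ be a standard Brownian motion, and take maxima and minima over $\delta$-unpredictable distributions. As $T\to\infty$:
\begin{enumerate}
\item[(a)] For fixed $1\le p<\infty$, $\max\E|S_T|^p=(\E|B_1|^p+o(1))\,\Sigma_T^p$. In particular the largest mean deviation is $(\sqrt{2/\pi}+o(1))\,\Sigma_T$.
\item[(b)] If $\delta\ge1/(\kappa\ln T)$, then for fixed $x>0$,
\[
\max\Pr\big[|S_T|\ge x\Sigma_T\big]\ \longrightarrow\ \Pr\big[\max_{t\le1}|B_t|\ge x\big].
\]
\item[(c)] If a sequence of $\delta$-unpredictable distributions has $\sqrt{\E S_T^2}=(1-o(1))R(T,\delta)$, then $Z^T$ converges in law to $B$.
\item[(d)] $\min\sqrt{\E S_T^2}=\sqrt T\,\big((1-\kappa\delta\ln T)_++o(1)\big)$.
\end{enumerate}
\end{corollary}

In its range of $\delta$, part (b) replaces the constant probability of \cite{PP} by any probability below one. The largest deviation attainable with probability $1-\eps$ is $(x_\eps+o(1))\Sigma_T$, where $x_\eps$ is the $\eps$-quantile of $\max_{t\le1}|B_t|$. The classical formula for this law gives $x_{1/2}\approx1.149$, and $x_\eps\sim\pi/\sqrt{8\ln(1/\eps)}$ as $\eps\to0$.

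\subsection{Related Work}

The model and the order of magnitude of $R(T,\delta)$ are due to Panigrahy and Popat \cite{PP}. We know of no later improvement of their trade-off.

The closest results in probability concern the condition of Maxwell and Woodroofe \cite{MW}. Peligrad and Utev \cite{PU}, and Peligrad, Utev and Wu \cite{PUW}, bound a partial sum in terms of the conditional means of its dyadic blocks. A non-stationary version is Theorem 5.2 of Merlev\`ede, Peligrad and Utev \cite{MPU}. These inequalities give the order $\sqrt T(1+\delta\log T)$, and our Lemma \ref{lem:crude} is their dyadic argument. The averaging of conditional expectations in our Lemma \ref{lem:template} is also a standard device of that literature. The invariance principle \cite[Theorem 2.1]{MPU} requires the normalized conditional means to be summable over dyadic scales. Definition \ref{def:unpredictable} only keeps them bounded.

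Drucker \cite{Drucker} showed that the average of a bounded sequence over a window can be predicted from the preceding window at a typical scale; see also Qiao and Valiant \cite{QV}. Claim \ref{cl:volatility} adapts this idea to quadratic variation, with a square-root potential because only a first moment is available. Identifying the coefficient of a logarithm by sub- and superadditivity over scales is a known strategy, used for instance by Otto and Palmieri \cite{OP} for a variational problem arising from random matching.

Classes like $\mathcal M_\rho$ underlie Peng's $G$-expectation. They arise as limits of discrete martingales with uncertain volatility in work of Dolinsky, Nutz and Soner \cite{DNS}, and from small transaction costs in work of Kusuoka \cite{Kusuoka}. Our deduction of Theorem \ref{thm:limits} follows the general pattern of those papers. The new part is to find the volatility interval that Definition \ref{def:unpredictable} produces.

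\subsection{Discussion and Future work}

We do not have a closed form for $\kappa$. It is a computable number, since $R(T,1)^2$ is the value of a finite linear program and Theorem \ref{thm:main} supplies a rate of convergence. We also do not know whether the two readings of Definition \ref{def:unpredictable} give the same $\kappa$, or what the true second-order term in Theorem \ref{thm:main} is.

The constructions of \cite{PP} were inspired by fractional Brownian motion. Corollary \ref{cor:measures}(c) shows that an adversary who maximizes the root-mean-square deviation looks, on the largest scale, like ordinary Brownian motion with an amplified variance. Part (d) shows that the same freedom can be used to cancel variance: the root-mean-square deviation can be made $o(\sqrt T)$ precisely when $\delta\ge(1-o(1))/(\kappa\ln T)$.

\section{Preliminaries}

The letter $C$ denotes absolute constants that may change from line to line, and $\|\cdot\|_p$ is the $L^p$ norm. Given a filtration $(\F_t)$ we write $\E_t=\E[\,\cdot\mid\F_t]$. For an interval $J=(s,t]$ and a process $Y$, put $s_J=s$, $|J|=t-s$ and $\Delta_JY=Y_t-Y_s$. The standard results that we use are collected in Appendix \ref{sec:tools}.

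For a real vector $x$, let $v(x)=\sum|x_i|$ if predictions are arbitrary strings, and $v(x)=|\sum x_i|$ if they are single signs. In both cases $v$ is a seminorm, it is subadditive under concatenation, and it does not increase when adjacent coordinates are replaced by their sum.

\begin{definition}
A \emph{drift} of length $n$ is a sequence $b_1,\dots,b_n$ of bounded random variables with $b_u$ measurable for $\F_{u-1}$. Put
\[
\Pay_{s,t}(b)=v(\E_sb_{s+1},\dots,\E_sb_t),\qquad Y_t=\sum_{u\le t}b_u,\qquad y_J=\E_{s_J}\Delta_JY.
\]
The drift is \emph{admissible} if $\Pay_{s,t}(b)\le\sqrt{t-s}$ almost surely for all $0\le s<t\le n$.
\end{definition}

An admissible drift has $|b_u|\le1$ and $|y_J|\le\sqrt{|J|}$. The following facts come directly from the properties of $v$, the tower rule and Jensen's inequality.

\begin{enumerate}
\item[(P1)] For $s\le r\le t$ we have $v(\E_sb_{r+1},\dots,\E_sb_t)\le\E_s\Pay_{r,t}(b)$. Hence $\Pay_{s,t}(b)\le\Pay_{s,r}(b)+\E_s\Pay_{r,t}(b)$.
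\item[(P2)] Admissibility is preserved by restricting to an interval and by appending zeros. If $b$ is admissible and $J_1,J_2,\dots$ are consecutive intervals of length $m$, then $(y_{J_i}/\sqrt m)_i$ is admissible for the filtration sampled at their endpoints.
\item[(P3)] If $X$ is $\delta$-unpredictable, then $b_u=\E[X_u\mid X_1,\dots,X_{u-1}]/\delta$ is admissible for the filtration of $X$. Conversely, if bits $X_u$ are adapted to any filtration and $\E_{u-1}X_u=\delta b_u$ with $b$ admissible, then their distribution is $\delta$-unpredictable.
\item[(P4)] Divide time into consecutive \emph{rounds} of length at most $\Lambda$. Suppose that $b$ is admissible on each round $J$ and that $\E_{s_J}b_u=0$ for $u\in J$. Then $\Pay_{s,t}(b)\le\sqrt{\min(t-s,\Lambda)}$, because only the round containing $s+1$ contributes.
\end{enumerate}

The next three statements are proved in Appendix \ref{sec:omitted}. The first loses a constant factor, and we use it only for error terms and for tightness.

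\begin{lemma}\label{lem:crude}
Let $b$ be an admissible drift of length $n$.
\begin{enumerate}
\item[(a)] $\|Y_n\|_p\le C_p\sqrt n\,\ln(2n)$ for $1\le p<\infty$, with $C_p$ depending only on $p$.
\item[(b)] Let $D$ be a martingale with $D_0=0$. Let $e_1,\dots,e_n\ge0$ be random variables with $\E|\Delta_ID|\le\E(\sum_{i\in I}e_i)^{1/2}$ for every interval $I$. Then
\[
|\E[D_nY_n]|\le C\sqrt n\,\ln(2n)\ \E\Big(\sum_{i\le n}e_i\Big)^{1/2}.
\]
\end{enumerate}
\end{lemma}

A \emph{Gaussian walk} is a process $W_t=g_1+\dots+g_t$ in which $g_t$ is standard normal, $\F_t$-measurable and independent of $\F_{t-1}$. Define
\begin{equation}\label{eq:kappa}
a(n)=\frac1n\sup\E[W_nY_n],\qquad\kappa=\inf_{n\ge2}\frac{a(n)}{\ln n},
\end{equation}
where the supremum is over all filtered spaces carrying a Gaussian walk and an admissible drift of length $n$. Lemma \ref{lem:crude}(a) gives $0\le a(n)\le C\ln(2n)$. Conditioning on an event of $\F_0$ preserves both Gaussian walks and admissibility, so in fact
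\begin{equation}\label{eq:conditional}
\E_0[W_nY_n]\le n\,a(n)\quad\text{almost surely.}
\end{equation}

\begin{lemma}\label{lem:rate}
For $n\ge3$ we have $\kappa\ln n\le a(n)\le\kappa\ln n+C\ln\ln n$.
\end{lemma}

\begin{proposition}\label{prop:kappa}
$1/\pi\le\kappa\le\sqrt6/\pi^{3/2}$.
\end{proposition}

\section{Construction of Adversarial distributions}\label{sec:construction}

We want to spread each step of a nearly optimal drift over a block of bits. The algorithm may then start or stop inside a block, which could increase its payoff by a constant factor. The next lemma, proved in Appendix \ref{sec:omitted}, prevents this at a small cost.

\begin{lemma}\label{lem:template}
For each $n\ge3$ there are Borel functions $f_i:\R^{i-1}\to[-1,1]$, $1\le i\le n$, with the following properties.
\begin{enumerate}
\item[(a)] For a Gaussian walk, $\E\big[W_n\sum_if_i(g_1,\dots,g_{i-1})\big]\ge n\,(a(n)-C\ln\ln n)$.
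\item[(b)] Let $L\ge1$ be an integer. Let each $g_i$ be standard normal, $\F_{iL}$-measurable and independent of $\F_{(i-1)L}$. Then the \emph{stretched drift}
\[
\beta_u=L^{-1/2}f_i(g_1,\dots,g_{i-1}),\qquad(i-1)L<u\le iL,
\]
is admissible, and $\E_0\beta_u=0$ for all $u$.
\end{enumerate}
\end{lemma}

In this section $T$ exceeds a large absolute constant. For smaller $T$, the lower bound of Theorem \ref{thm:main} is met by fair bits once $C$ is large. Put $L=\lceil\ln^4T\rceil$ and $n=\lfloor T/L\rfloor$. The construction has a parameter $\theta\in[-1,1]$. Theorem \ref{thm:main} needs only $\theta=1$.

\medskip
\noindent\textsc{Amplified Random Walk} $\mathrm{ARW}_{\theta,\delta}(T)$
\begin{enumerate}
\item Draw $U_1,\dots,U_T$ independently and uniformly from $[-1,1]$, and put $\xi_u=\sign U_u$.
\item For each block $J_i=((i-1)L,iL]$, $i\le n$, use the sum of its signs and fresh randomness to draw a standard normal $g_i$ with $\big\|\sum_{u\in J_i}\xi_u-\sqrt L\,g_i\big\|_2\le C$ (Theorem \ref{thm:tusnady}).
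\item Let $\beta$ be the stretched drift of Lemma \ref{lem:template}, with $\beta_u=0$ for $u>nL$.
\item Output $X_u=\sign(U_u+\theta\delta\beta_u)$ for $u=1,\dots,T$.
\end{enumerate}

Let $\F_t$ be generated by the $U_u$ with $u\le t$ and the $g_i$ with $iL\le t$. Lemma \ref{lem:template}(b) applies, so $\beta$ is admissible. Since $U_u$ is independent of $\F_{u-1}$ and $|\theta\delta\beta_u|\le L^{-1/2}\le1$,
\begin{equation}\label{eq:bias}
\E_{u-1}X_u=\theta\delta\beta_u,\qquad\E(X_u-\xi_u)^2\le2L^{-1/2}.
\end{equation}

\subsection{High deviation}

\begin{theorem}\label{thm:deviation}
Let $X\sim\mathrm{ARW}_{\theta,\delta}(T)$, and let $G=(g_1+\dots+g_n)/\sqrt n$, a standard normal variable.
\begin{enumerate}
\item[(a)] If $\theta=1$, then $\|S_T\|_2\ge\sqrt T\,\big(1+\delta(\kappa\ln T-C\ln\ln T)\big)$.
\item[(b)] For every $\theta\in[-1,1]$, $\ \big\|S_T-\sqrt T(1+\theta\kappa\delta\ln T)\,G\big\|_2\le C\,\Sigma_T\ln^{-1/12}T$.
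\end{enumerate}
\end{theorem}

\begin{proof}
Write $S_T=N+\theta\delta V$, where $V=\sum\beta_u$ and $N=\sum(X_u-\theta\delta\beta_u)$. By \eqref{eq:bias}, both $N$ and $N-\sum\xi_u$ are sums of martingale differences, and
\[
T(1-\delta^2)\le\E N^2\le T,\qquad\Big\|N-\sum\xi_u\Big\|_2^2\le2TL^{-1/2}.
\]
The coupling errors in Step 2 are independent and centered, so $\|\sum\xi_u-\sqrt{nL}\,G\|_2^2\le Cn+L$. Also $0\le\sqrt T-\sqrt{nL}\le L/\sqrt T$. Therefore
\begin{equation}\label{eq:noise}
\|N-\sqrt T\,G\|_2\le C\sqrt T/\ln T.
\end{equation}
Since $V=\sqrt L\sum_if_i(g_1,\dots,g_{i-1})$, Lemma \ref{lem:template}(a) and \eqref{eq:kappa} give
\begin{equation}\label{eq:covariance}
\E[GV]\ge\sqrt{nL}\,(\kappa\ln n-C\ln\ln n)\ge\sqrt T\,(\kappa\ln T-C\ln\ln T).
\end{equation}

(a) Lemma \ref{lem:crude}(a) gives $\|V\|_2\le C\sqrt T\ln T$. With \eqref{eq:noise} this yields $\E[NV]\ge\sqrt T\,\E[GV]-CT$. Hence
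\[
\sqrt T\,\|S_T\|_2\ge\E[NS_T]\ge T(1-\delta^2)+\delta T(\kappa\ln T-C\ln\ln T).
\]
The term $\delta^2\le\delta$ is absorbed by enlarging $C$.

(b) We use Proposition \ref{prop:drift} below, whose proof does not depend on this theorem. The law of $V$ is unchanged if the $g_i$ are the unit increments of a Brownian motion. In that case $(f_i(g_1,\dots,g_{i-1}))_i$ is admissible for the Brownian filtration, by Lemma \ref{lem:template}(b) with block length $1$. So $\|V\|_2\le\sqrt T(\kappa\ln T+C\ln^{5/6}T)$. Expanding the square and using \eqref{eq:covariance}, we get
\[
\big\|V-\kappa\sqrt T\ln T\cdot G\big\|_2^2\le CT\ln^{11/6}T.
\]
With \eqref{eq:noise}, the norm in (b) is at most $C\sqrt T(\ln^{-1}T+\delta\ln^{11/12}T)$. This suffices because $\kappa\ge1/\pi$.
\end{proof}

\subsection{Unpredictability}

\begin{theorem}\label{thm:unpredictable}
$\mathrm{ARW}_{\theta,\delta}(T)$ is $\delta$-unpredictable. So is any concatenation of runs of $\mathrm{ARW}$ with this $\delta$, where each run uses fresh randomness and its parameter $\theta$ is a randomized function of the earlier runs.
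\end{theorem}

\begin{proof}
For one run, $\theta\beta$ is admissible, so \eqref{eq:bias} and (P3) apply. For several runs, add each parameter $\theta$ to the filtration at the start of its run. By Lemma \ref{lem:template}(b), the drift $\theta\beta$ is admissible on that run and has conditional mean zero at its start. The concatenated drift is admissible by (P4), and (P3) applies again.
\end{proof}

\section{Deviation upper bound for Adversarial Distributions}\label{sec:upper}

\begin{theorem}\label{thm:upper}
For $T\ge2$ and $0<\delta\le1$, every $\delta$-unpredictable distribution satisfies
\[
\Big|\frac{\|S_T\|_2}{\sqrt T}-1\Big|\le\delta\,(\kappa\ln T+C\ln^{5/6}T).
\]
\end{theorem}

The theorem reduces to the following bound on drifts.

\begin{proposition}\label{prop:drift}
Let $(\F_t)_{t\ge0}$ be the augmented filtration of a Brownian motion. Let $b$ be a drift of length $T\ge2$ that is admissible for this filtration at integer times. Then $\|Y_T\|_2\le\sqrt T\,(\kappa\ln T+C\ln^{5/6}T)$.
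\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Generate the bits from a Brownian motion $B$ as follows. With $\Phi$ the normal distribution function, set $X_u=1$ exactly when $\Phi(B_u-B_{u-1})$ is less than the prescribed probability of a $1$ after $X_1,\dots,X_{u-1}$. For integer $s$, the future bits have the same conditional law given $\F_s$ as given $X_1,\dots,X_s$. So the drift in (P3) is admissible for the Brownian filtration. We have $S_T=N+\delta Y_T$, where $N=\sum(X_u-\delta b_u)$ and $\E N^2=\sum(1-\delta^2\E b_u^2)$. Thus $(1-\delta)\sqrt T\le\|N\|_2\le\sqrt T$. Now apply Proposition \ref{prop:drift} and the triangle inequality.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:drift}]
We may assume that $T$ is large and $\|Y_T\|_2>0$. Let $n=\lceil\exp(\ln^{1/5}T)\rceil$, and define $K$ by $n^{K+2}\le T<n^{K+3}$. Append zeros to $b$ until its length $T'$ is a multiple of $n^{K+1}$, so that $T\le T'\le(1+1/n)T$.

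For $0\le k\le K+1$, let $\mathcal P_k$ be the partition of $(0,T']$ into intervals of length $n^k$. For $k\ge1$, each $I\in\mathcal P_k$ contains $n$ \emph{children} $J\in\mathcal P_{k-1}$, and we write $J\prec I$. For random variables indexed by $\mathcal P_k$, put $\Av_kx_I=|\mathcal P_k|^{-1}\sum_{I\in\mathcal P_k}\E x_I$.

The martingale $M_t=\sqrt{T'}\,\E_t[Y_T]/\|Y_T\|_2$, for real $t\in[0,T']$, has a continuous version, and $\E\langle M\rangle_{T'}\le\E M_{T'}^2=T'$. Define
\[
q_I=\frac{\Delta_I\langle M\rangle}{|I|},\qquad Q_k=\Av_k\sqrt{q_I},\qquad A_k=\frac1{T'}\sum_{J\in\mathcal P_k}\E[M_{s_J}y_J].
\]
Jensen's inequality gives $Q_k\le1$. Since $\E[M_{s_J}y_J]=\E[M_{T'}y_J]$, we have $A_0=\|Y_T\|_2/\sqrt{T'}$. For the same reason, Cauchy--Schwarz, (P2) and Lemma \ref{lem:crude}(a) give $A_K\le C\ln(2T'/n^K)\le C\ln n$. Finally $y_I=\E_{s_I}\sum_{J\prec I}y_J$, so
\begin{equation}\label{eq:telescope}
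A_{k-1}-A_k=\Av_k\ \frac1{|I|}\sum_{J\prec I}(M_{s_J}-M_{s_I})\,y_J.
\end{equation}
The first claim bounds each term by the Gaussian optimum, plus the error of a guess $\sigma$ for the volatility.

\begin{claim}\label{cl:gaussian}
Let $I\in\mathcal P_k$ with $k\ge1$, and let $\sigma\ge0$ be square integrable and $\F_{s_I}$-measurable. Then
\[
\frac1{|I|}\,\E\sum_{J\prec I}(M_{s_J}-M_{s_I})\,y_J\ \le\ a(n)\,\E\sigma+C\ln n\ \E\Big(\frac1n\sum_{J\prec I}|q_J-\sigma^2|\Big)^{1/2}.
\]
\end{claim}

\begin{proof}
Move the origin of time to $s_I$ and subtract $M_{s_I}$ from $M$. Divide time by $n^{k-1}$, and divide $M$ and the $y_J$ by $n^{(k-1)/2}$. By (P2), this reduces the claim to the case $I=(0,n]$ and $M_0=0$. The left side is then $\E[M_nY_n]/n$ for an admissible drift of length $n$, and the $q_J$ are $q_j=\langle M\rangle_j-\langle M\rangle_{j-1}$.

Adjoin standard normals $\eta_1,\dots,\eta_n$, independent of each other and of everything else. Let $\F'_j$ be generated by $\F_j$ and $\eta_1,\dots,\eta_j$. The drift stays admissible and $M$ stays a martingale. Let $\tau_j$ be the first $t\in[j-1,j]$ with $\langle M\rangle_t-\langle M\rangle_{j-1}=\sigma^2$, or $j$ if there is none. Put
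\[
\Gamma_j=M_{\tau_j}-M_{j-1}+\sqrt{(\sigma^2-q_j)_+}\ \eta_j.
\]
Integrating out $\eta_j$ shows that, for real $x$,
\[
\E[e^{\mathrm ix\Gamma_j}\mid\F'_{j-1}]
=\E_{j-1}\exp\Big(\mathrm ix(M_{\tau_j}-M_{j-1})+\frac{x^2}2\big(\langle M\rangle_{\tau_j}-\langle M\rangle_{j-1}-\sigma^2\big)\Big)
=e^{-x^2\sigma^2/2}.
\]
The last step holds because the exponential is a local martingale of modulus at most $1$ up to time $\tau_j$. Put $g_j=\Gamma_j/\sigma$ where $\sigma>0$, and $g_j=\eta_j$ where $\sigma=0$. These are the steps of a Gaussian walk $W$ for $(\F'_j)$, and $\Gamma_j=\sigma g_j$. By \eqref{eq:conditional},
\[
\E[\sigma W_nY_n]\le n\,a(n)\,\E\sigma.
\]

The martingale $D_j=M_j-\sigma W_j$ has increments $(M_j-M_{\tau_j})-\sqrt{(\sigma^2-q_j)_+}\,\eta_j$. Sum these over an interval of indices. The first terms add up to the final value of a continuous martingale with quadratic variation $\sum(q_j-\sigma^2)_+$. Given $\F_n$, the second terms add up to a centered normal variable with variance $\sum(\sigma^2-q_j)_+$. By the Burkholder--Davis--Gundy inequality, Lemma \ref{lem:crude}(b) therefore applies with $e_j=C|q_j-\sigma^2|$. Adding its bound on $\E[D_nY_n]$ to the last display and dividing by $n$ proves the claim.
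\end{proof}

The second claim shows that the preceding interval provides a good guess at most scales. For $I\in\mathcal P_k$ with $1\le k\le K$, let $\sigma_I=0$ if $I$ is the first child of its parent. Otherwise let $\sigma_I=\sqrt{q_{I'}}$, where $I'\in\mathcal P_k$ immediately precedes $I$. Then $\sigma_I$ is $\F_{s_I}$-measurable and $\Av_k\sigma_I\le Q_k\le1$.

\begin{claim}\label{cl:volatility}
$\displaystyle\sum_{k=1}^K\Av_k\Big(\frac1n\sum_{J\prec I}|q_J-\sigma_I^2|\Big)^{1/2}\le CK^{3/4}+\frac K{\sqrt n}$.
\end{claim}

\begin{proof}
Put $d_I=\frac1n\sum_{J\prec I}|q_J-q_I|$ and $\gamma_I=\sqrt{q_I}-\frac1n\sum_{J\prec I}\sqrt{q_J}$. Because $q_I$ is the mean of the $q_J$, we have $\gamma_I\ge0$ and
\[
\frac1n\sum_{J\prec I}(\sqrt{q_J}-\sqrt{q_I})^2=2\sqrt{q_I}\,\gamma_I,\qquad\frac1n\sum_{J\prec I}(\sqrt{q_J}+\sqrt{q_I})^2\le4q_I.
\]
Cauchy--Schwarz gives $d_I^2\le8q_I^{3/2}\gamma_I$, so $\sqrt{d_I}\le2(\sqrt{q_I})^{3/4}\gamma_I^{1/4}$. Now $\Av_k\gamma_I=Q_k-Q_{k-1}$, and these differences add up to at most $1$. Two applications of H\"older's inequality give
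\begin{equation}\label{eq:energy}
\sum_{k=1}^{K+1}\Av_k\sqrt{d_I}\le2\sum_{k=1}^{K+1}(Q_k-Q_{k-1})^{1/4}\le2(K+1)^{3/4}.
\end{equation}
For $I\in\mathcal P_k$ and $H\in\mathcal P_{k+1}$, the triangle inequality gives
\[
\frac1n\sum_{J\prec I}|q_J-\sigma_I^2|\le d_I+|q_I-\sigma_I^2|,\qquad\frac1n\sum_{I\prec H}|q_I-\sigma_I^2|\le2d_H+\frac{q_H}n.
\]
The square root is subadditive and concave. So the $k$th term in the claim is at most $\Av_k\sqrt{d_I}+\Av_{k+1}\sqrt{2d_H}+Q_{k+1}/\sqrt n$. Sum over $k$ and use \eqref{eq:energy}.
\end{proof}

Sum \eqref{eq:telescope} over $1\le k\le K$ and apply the two claims. This gives
\[
A_0\le K\,a(n)+C\ln n\,\big(1+K^{3/4}+K/\sqrt n\big).
\]
We have $K\le\ln T/\ln n\le\ln^{4/5}T$, so Lemma \ref{lem:rate} yields $A_0\le\kappa\ln T+C\ln^{4/5}T\,\ln\ln T$. Since $\|Y_T\|_2\le\sqrt T\,(1+1/n)A_0$, the proposition follows.
\end{proof}

\appendix

\section{Scaling limits of Adversarial Distributions}\label{sec:limits}

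\begin{proof}[Proof of Theorem \ref{thm:limits}]
\emph{Tightness.} Split $S_t-S_s$ into its martingale part and its drift. Azuma's inequality and Lemma \ref{lem:crude}(a) give $\|S_t-S_s\|_p\le C_p\sqrt{t-s}\,(1+\delta\ln(2T))$. Since $\kappa\ge1/\pi$, it follows that
\begin{equation}\label{eq:moments}
\|Z^T_t-Z^T_s\|_p\le C_p\sqrt{t-s}\qquad(0\le s<t\le1).
\end{equation}
By Kolmogorov's criterion, the family of all the laws of $Z^T$ is tight. Moreover every fixed power of an increment is uniformly integrable.

\emph{Limit points.} Suppose $Z^T$ converges in law to $Z$ along a subsequence. Fix $0\le s<t\le1$ and put $\Delta=(S_{\lceil tT\rceil}-S_{\lceil sT\rceil})/\Sigma_T$. Condition on the first $\lceil sT\rceil$ bits, which determine $Z^T$ on $[0,s]$. The remaining bits are still $\delta$-unpredictable. So the conditional mean of $\Delta$ has absolute value at most $\delta\sqrt T/\Sigma_T\le1/(\kappa\ln T)$. By Theorem \ref{thm:upper}, its conditional second moment lies between $\rho^2(t-s)-o(1)$ and $t-s+o(1)$, uniformly in the history.

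Let $\psi\ge0$ be a bounded continuous function of the path on $[0,s]$. Passing to the limit gives
\[
\E[\psi(Z)(Z_t-Z_s)]=0,\qquad\rho^2(t-s)\,\E\psi(Z)\le\E[\psi(Z)(Z_t-Z_s)^2]\le(t-s)\,\E\psi(Z).
\]
Thus $Z$ is a continuous square-integrable martingale, and $t-\langle Z\rangle_t$ and $\langle Z\rangle_t-\rho^2t$ are submartingales. Both are continuous and of finite variation, so the martingale parts of their Doob--Meyer decompositions are constant. Hence both are nondecreasing, and the law of $Z$ lies in $\mathcal M_\rho$.

\emph{Every law in $\mathcal M_\rho$ occurs.} On an extension of the probability space, write the given martingale as $Z_t=\int_0^t\sigma(r)\,dB_r$ with $\sigma$ progressively measurable and valued in $[\rho,1]$. Fix $m$. Put $\sigma_1=1$, and for $2\le j\le m$ let $\sigma_j$ be the mean of $\sigma$ over $[(j-2)/m,(j-1)/m]$. Put $G_j=\sqrt m\,(B_{j/m}-B_{(j-1)/m})$. Then $G_j$ is standard normal and independent of $(\sigma_1,G_1,\dots,\sigma_{j-1},G_{j-1},\sigma_j)$. Let $Z^{(m)}$ be the piecewise linear path with
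\[
Z^{(m)}_{j/m}=m^{-1/2}\sum_{i\le j}\sigma_iG_i.
\]
As $m\to\infty$, the step process equal to $\sigma_j$ on $((j-1)/m,j/m]$ converges to $\sigma$ in $L^2(dt\times d\Pr)$. By Doob's inequality and the continuity of $Z$, the path $Z^{(m)}$ converges to $Z$ uniformly in probability.

Cut $(0,T]$ into $m$ rounds of lengths $T_j=T/m+O(1)$. At the start of round $j$, sample $\sigma_j$ from its conditional law given $(\sigma_i,G_i)_{i<j}$. Choose $\theta_j\in[-1,1]$ to bring
\[
\frac{1+\theta_j\kappa\delta\ln T}{1+\kappa\delta\ln T}
\]
as close as possible to $\sigma_j$. By the definition of $\rho$, the discrepancy is $o(1)$ uniformly in $\sigma_j\in[\rho,1]$. Run $\mathrm{ARW}_{\theta_j,\delta}(T_j)$ with fresh randomness, and take for $G_j$ the normal variable that Theorem \ref{thm:deviation} attaches to this run.

The output is $\delta$-unpredictable by Theorem \ref{thm:unpredictable}, and $(\sigma_j,G_j)_{j\le m}$ has exactly the law described above. By Theorem \ref{thm:deviation}(b), applied conditionally on $\theta_j$, the height of round $j$ divided by $\Sigma_T$ differs from $\sigma_jG_j/\sqrt m$ by $o(1)$ in $L^2$. So for fixed $m$, the vector $(Z^T_{j/m})_{j\le m}$ converges in law to $(Z^{(m)}_{j/m})_{j\le m}$.

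By the tightness proved above, the uniform distance between $Z^T$ and its linear interpolation on the grid $\{j/m\}$ tends to $0$ in probability as $m\to\infty$, uniformly over $T$ and over the distribution. Hence the Prokhorov distance between the laws of $Z^T$ and $Z$ has a $\limsup$ in $T$ that tends to $0$ as $m\to\infty$. Letting $m$ grow slowly enough with $T$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:measures}]
The proof of Theorem \ref{thm:limits} works equally along any subsequence of values of $T$. We may therefore assume that $\kappa\delta\ln T\to\lambda\in[0,\infty]$. By \eqref{eq:moments}, convergence in law of $Z^T_1$ implies convergence of its moments. Every $Z$ with law in $\mathcal M_\rho$ can be written as $Z_t=B_{\langle Z\rangle_t}$, where $B$ is a Brownian motion in some filtration and $\langle Z\rangle_1\le1$ is a stopping time of that filtration.

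(a) Optional stopping gives $\E|Z_1|^p\le\E|B_1|^p$. Brownian motion itself belongs to $\mathcal M_\rho$ and attains this bound.

(b) We have $\Pr[|Z_1|\ge x]\le\Pr[\max_{t\le1}|B_t|\ge x]$, and $\{|z|\ge x\}$ is closed. This gives the upper bound. Here $\rho=0$, so for $x'>x$, Brownian motion stopped on reaching $\pm x'$ belongs to $\mathcal M_\rho$. Since $\{|z|>x\}$ is open, the lower limit is at least $\Pr[\max_{t\le1}|B_t|\ge x']$. Let $x'\downarrow x$; the law of the maximum has no atoms.

(c) Every limit point has $\E\langle Z\rangle_1=\E Z_1^2=1$. This forces $\langle Z\rangle_t=t$, so $Z$ is a Brownian motion by L\'evy's theorem.

(d) The minimum of $\|Z_1\|_2$ over $\mathcal M_\rho$ is $\rho$, attained by $\rho B$. For $\lambda<\infty$ this is the assertion, since $\rho(1+\lambda)=(1-\lambda)_+$. For $\lambda=\infty$, use the distributions obtained for the smaller parameter $1/(\kappa\ln T)$.
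\end{proof}

\section{Omitted Proofs}\label{sec:omitted}

Each proof in this section uses only the statements proved before it in the section.

\begin{proof}[Proof of Lemma \ref{lem:crude}]
We may assume that $n$ is a power of two, by appending zeros to $b$ and $e$ and keeping $D$ constant. For a dyadic interval $I$ with left half $J$ and right half $J'$, put
\[
z_I=y_J+y_{J'}-y_I=y_{J'}-\E_{s_I}y_{J'}.
\]
Then $|z_I|\le\sqrt{2|I|}$, $\E_{s_I}z_I=0$, and $z_I$ is known by the end of $I$. Telescoping gives $Y_n=y_{(0,n]}+\sum_Iz_I$.

For each of the $\log_2n$ possible lengths, the $z_I$ of that length are martingale differences whose squared bounds add up to $2n$. Azuma's inequality proves (a).

For (b), note that $\E[D_ny_{(0,n]}]=0$ and $\E[D_nz_I]=\E[\Delta_ID\cdot z_I]$. By Cauchy--Schwarz, the intervals of one length contribute at most
\[
\sum_I\sqrt{2|I|}\ \E\Big(\sum_{i\in I}e_i\Big)^{1/2}\le\sqrt{2n}\ \E\Big(\sum_{i\le n}e_i\Big)^{1/2}.\qedhere
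\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:template}]
Take a Gaussian walk and an admissible drift $b^0$, with partial sums $Y^0$, such that $\E[W_nY^0_n]\ge n(a(n)-1)$. Extend $b^0$ by zeros. Let $r=\lceil\ln^2n\rceil$ and $\eps=r^{-1/2}$, and put
\[
b_i=\frac1r\sum_{j=0}^{r-1}\E_{i-1}b^0_{i+j}\qquad(1\le i\le n).
\]
Admissibility of $b^0$ gives $|b_i|\le\eps$. By (P1), $\Pay_{s,t}(b)\le\frac1r\sum_j\E_s\Pay_{s+j,t+j}(b^0)\le\sqrt{t-s}$. So $b$ is admissible.

We next bound the covariance that is lost. We have $\E[W_nb_i]=\frac1r\sum_j\E[W_{i-1}b^0_{i+j}]$. Collecting the coefficient of each $\E[g_sb^0_u]$ gives
\[
\E[W_nY^0_n]-\E[W_nY_n]=\sum_{1\le s<u\le n}\Big(1-\frac{u-s}r\Big)_+\E[g_sb^0_u].
\]
Cut $(0,n]$ at the points of a uniformly random residue class modulo $r$. The weight in this sum is the probability that $s$ and $u$ fall in the same piece. Also $\E[g_sb^0_u]=0$ for $s\ge u$. So the loss is the average, over the $r$ ways of cutting into pieces $J$, of
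\[
\sum_J\E[\Delta_JW\,\Delta_JY^0]\le\sum_J|J|\,a(|J|)\le Cn\ln(2r)\le Cn\ln\ln n.
\]

Now replace $b_i$ by $\E[b_i\mid g_1,\dots,g_{i-1}]$. By Jensen's inequality this drift is admissible for the filtration of the $g_i$. Then replace the function $b_i(g)$ by $(b_i(g)-b_i(-g))/2$, which keeps it admissible by symmetry and convexity. Neither step changes $\E[W_nY_n]$ or the bound $|b_i|\le\eps$. Define $f_i=b_i/(1+2\eps)$. The division costs at most $2\eps\,n\,a(n)\le Cn$ in covariance, which proves (a).

For (b), conditioning on $\F_{iL}$ simply integrates out $g_{i+1},\dots,g_n$. In particular $\E_0\beta_u=0$, because the $f_i$ are odd. For the same reason,
\[
\Pay_{iL,jL}(\beta)=\frac{\sqrt L\,\Pay_{i,j}(b)}{1+2\eps}\le\frac{\sqrt{(j-i)L}}{1+2\eps}.
\]
On an interval of length $\ell\le L$ the payoff is at most $\ell\max_u\|\beta_u\|_\infty\le\eps\sqrt\ell/(1+2\eps)$. Every interval $(s,t]$ consists of a possibly empty run of whole blocks and at most two such short intervals. By (P1), $\Pay_{s,t}(\beta)\le\sqrt{t-s}$.
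\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rate}]
The lower bound is the definition of $\kappa$. We first show that $a(n)/\ln n\to\kappa$.

Cut $(0,nm]$ into $n$ intervals $J$ of length $m$. For any Gaussian walk and admissible drift,
\[
\E[W_{nm}Y_{nm}]=\sum_J\E[\Delta_JW\,\Delta_JY]+\E\Big[W_{nm}\sum_Jy_J\Big]\le nm\,a(m)+nm\,a(n).
\]
The second bound uses (P2) and the Gaussian walk $(W_{im}/\sqrt m)_i$. So $a(nm)\le a(n)+a(m)$. Appending zeros shows that $n\,a(n)$ is nondecreasing.

Fix $m\ge2$ and $h\ge1$. For large $n$ put $k=\lfloor\log_mn\rfloor-h$ and $j=\lceil n/m^k\rceil\le m^{h+1}$. Then $n\le jm^k\le(1+m^{-h})n$, and so $a(n)\le(1+m^{-h})(k\,a(m)+a(j))$. Divide by $\ln n$, let $n\to\infty$, let $h\to\infty$, and take the infimum over $m$. This gives $a(n)/\ln n\to\kappa$.

For the rate we superpose stretched drifts at well separated scales. Fix $n\ge3$, and now put $r=\lceil\ln^4n\rceil$ and $m=nr\ge4$. Let $n\,a'$ be the left side of Lemma \ref{lem:template}(a). Take a Gaussian walk $W$ of length $T=m^K$. For $0\le k<K$, cut time into rounds of length $nm^k$. In each round use the stretched drift with $L=m^k$, driven by the normalized increments of $W$ over the $n$ blocks of that round. Call the resulting drift $\beta^k$. Then $\E[W_T\sum_u\beta^k_u]=Ta'$.

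Write $\ell=t-s$. By (P4) and the bound $|\beta^k_u|\le m^{-k/2}$,
\[
\Pay_{s,t}(\beta^k)\le\sqrt\ell\,\min\Big(1,\ \sqrt{\ell/m^k},\ \sqrt{nm^k/\ell}\Big).
\]
Choose the integer $k_0$ with $m^{k_0}\le\ell\sqrt r<m^{k_0+1}$. For $k\ne k_0$ the minimum is at most $r^{-1/4}m^{-(|k-k_0|-1)/2}$. So the payoffs add up to at most $(1+4r^{-1/4})\sqrt\ell$, and $\sum_k\beta^k/(1+4/\ln n)$ is admissible. Thus $Ka'\le(1+4/\ln n)\,a(m^K)$. Letting $K\to\infty$ gives
\[
a'\le(1+4/\ln n)\,\kappa\ln(nr)\le\kappa\ln n+C\ln\ln n.
\]
Since $a(n)\le a'+C\ln\ln n$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:kappa}]
\emph{Lower bound.} Let $B$ be a Brownian motion, and let $\Theta_0$ be an independent uniform point of $[-\pi/2,\pi/2]$, known at time $0$. For each integer $1\le u\le n$, let $(\Theta^u_t)_{0\le t\le u-1}$ be the Skorokhod reflection in $[-\pi/2,\pi/2]$ of the process
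\[
\Theta_0+\int_0^t\frac{dB_s}{\sqrt{u-s}}.
\]
This is a deterministic time change of a stationary reflected Brownian motion. So each $\Theta^u_t$ is uniform, and $\E\cos\Theta^u_t=2/\pi$. Put
\[
M^u_t=\frac{\sin\Theta^u_t}{2\sqrt{u-t}},\qquad b_u=M^u_{u-1}.
\]
In It\^o's formula for $M^u$, the two $dt$ terms cancel, and the reflection terms vanish because $\cos(\pm\pi/2)=0$. What remains is
\[
dM^u_t=\frac{\cos\Theta^u_t}{2(u-t)}\,dB_t.
\]
Hence $|\E_sb_u|=|M^u_s|\le1/(2\sqrt{u-s})$ for integers $s<u$. Since $\sum_{j\le\ell}1/(2\sqrt j)\le\sqrt\ell$, the drift $b$ is admissible in both readings. Moreover
\[
\E[B_nb_u]=\int_0^{u-1}\frac{\E\cos\Theta^u_t}{2(u-t)}\,dt=\frac{\ln u}\pi.
\]
So $a(n)\ge\ln(n!)/(\pi n)$, and Lemma \ref{lem:rate} gives $\kappa\ge1/\pi$.

\emph{Upper bound.} Let $g_i=B_i-B_{i-1}$, and work in the Brownian filtration. For real $u\in(0,n]$ put $b(u)=f_{\lceil u\rceil}(g_1,\dots,g_{\lceil u\rceil-1})$, and put $b(u)=0$ for $u>n$. Then, for $t\ge0$ and $\ell>0$,
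\begin{equation}\label{eq:continuous}
\Big|\E_t\int_t^{t+\ell}b(u)\,du\Big|\le\min(\ell,\sqrt\ell,\sqrt n).
\end{equation}
For rational $t$ and $\ell$, this follows from $|b|\le1$ and from Lemma \ref{lem:template}(b) applied to the filtrations $(\F_{j/L})_j$. The general case follows by approximating from inside the interval and using the tower rule.

We test \eqref{eq:continuous} against the $\F_t$-measurable centered normal variables
\[
H_{t,\ell}=\int_0^t\ln\Big(1+\frac\ell{t-s}\Big)\,dB_s.
\]
Since $\int_0^\infty y^{-2}\ln^2(1+y)\,dy=\pi^2/3$, the variance of $H_{t,\ell}$ is at most $\pi^2\ell/3$. So $\E|H_{t,\ell}|\le\sqrt{2\pi\ell/3}$.

Let $\phi(s,u)=\E[g_{\lceil s\rceil}b(u)]$ for $s,u>0$. This function is bounded and vanishes unless $s<u\le n$. The variable $b(u)$ depends only on the $g_i$, and $\E[\int h\,dB\mid g_1,g_2,\dots]=\int h(s)g_{\lceil s\rceil}\,ds$ for deterministic $h\in L^2[0,n]$. Therefore
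\[
\int_0^t\!\int_t^{t+\ell}\ln\Big(1+\frac\ell{t-s}\Big)\phi(s,u)\,du\,ds
=\E\Big[H_{t,\ell}\int_t^{t+\ell}b(u)\,du\Big]
\le\sqrt{\frac{2\pi\ell}3}\,\min(\ell,\sqrt\ell,\sqrt n).
\]
Integrate this against $\ell^{-2}\,d\ell\,dt$ over $\ell>0$ and $0<t<n$. The right side becomes $n\sqrt{2\pi/3}\,(\ln n+4)$. On the left, substitute $x=t-s$ and $\ell=xy$. Each pair $s<u$ receives the weight
\[
\int_s^u\!\int_{u-t}^\infty\ln\Big(1+\frac\ell{t-s}\Big)\frac{d\ell}{\ell^2}\,dt
=\int_0^\infty\frac{\ln(1+y)}{y^2}\int_{(u-s)/(1+y)}^{u-s}\frac{dx}x\,dy=\frac{\pi^2}3.
\]
The kernel is nonnegative, so this computation also justifies the use of Fubini's theorem. Finally, Lemma \ref{lem:template}(a) gives $\iint\phi=\E[B_n\int_0^nb(u)\,du]\ge n(\kappa\ln n-C\ln\ln n)$. Letting $n\to\infty$ gives $\kappa\le(3/\pi^2)\sqrt{2\pi/3}=\sqrt6/\pi^{3/2}$.
\end{proof}

\section{Basic tools}\label{sec:tools}

\begin{theorem}[Azuma]
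If $d_1,\dots,d_n$ are martingale differences with $|d_i|\le c_i$ for constants $c_i$, then $\Pr[|\sum d_i|\ge x]\le2\exp(-x^2/(2\sum c_i^2))$. Consequently $\|\sum d_i\|_p\le C_p(\sum c_i^2)^{1/2}$.
\end{theorem}

\begin{theorem}[Burkholder--Davis--Gundy; see \cite{KS}]
A continuous martingale with $M_0=0$ satisfies $\E|M_t|\le C\,\E\langle M\rangle_t^{1/2}$.
\end{theorem}

\begin{theorem}[Tusn\'ady; see \cite{BM,CP}]\label{thm:tusnady}
A sum $\Xi$ of $L$ independent fair signs can be coupled with a standard normal variable $g$ so that $|\Xi-\sqrt L\,g|\le2+g^2/4$.
\end{theorem}

We also use the following facts of stochastic calculus \cite{KS}. Square-integrable martingales of an augmented Brownian filtration have continuous versions. On an extension of the probability space, a continuous martingale $Z$ with $Z_0=0$ has the form $B_{\langle Z\rangle_t}$ for a Brownian motion $B$. If its quadratic variation is absolutely continuous, it also has the form $\int_0^t\sigma\,dB'$ for a Brownian motion $B'$, with $\sigma=(d\langle Z\rangle/dt)^{1/2}$.

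\end{document}
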